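# A Staircase Law for the Step Size of Laplacian Smoothing with Shuffled Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian smoothing multiplies the gradient by a circulant matrix $M$. Osher et al. argued that this allows a larger step size, because $\langle v,Mv\rangle\approx\beta\|v\|^2$ with $\beta<1$ for a uniformly random $v\in\mathbb R^m$. We determine how far this estimate extends when the smoothing parameter is fixed and the coordinates are ordered once, before the run.

Consider Hessians of norm at most $1$ and trace at most $r$ that annihilate the constant vector. We find constants $\beta=\lambda_1<\lambda_2\le\lambda_3\le\cdots\to1$ with the following property. For $\lambda_{k-1}<t<\lambda_k$ and a uniformly random ordering, the worst-case probability that the smoothed curvature exceeds $t$ is of exact order $\min\{1,r^k/m^{k-1}\}$. No ordering drawn independently of the Hessian improves this order. The gain in step size is therefore lost in jumps, at $r\asymp m^{1/2},m^{2/3},m^{3/4},\dots$. For $N$ mean-zero data vectors, the worst case has the same jumps at $N\asymp m,m^2,m^3,\dots$, even under the best ordering.

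For a uniformly random subspace of dimension $r=o(m)$, we compute the limiting constant under the best ordering. It is smaller than $\beta$ only when $r=O(\log m)$.

## 1 Introduction

The step size of gradient descent (GD) is limited by the steepest directions of the objective. Osher, Wang, Yin, Luo, Barekat, Pham and Lin [1] proposed to relax this limit by Laplacian smoothing (LS). They place the $m$ parameters on a cycle and multiply the gradient by $M=(I-\sigma\mathbf L)^{-1}$, where $\mathbf L$ is the discrete Laplacian of the cycle.

Their Theorem 1 shows that a uniformly random vector satisfies $\langle v,Mv\rangle\le(\beta+\varepsilon)\|v\|^2$, except with probability exponentially small in $m$. Here $\beta=(1+4\sigma)^{-1/2}$. They infer that the step size can grow by the factor $\beta^{-1/2}$ on Lipschitz objectives.

An objective, however, has many steep directions, and they need not be random. What the user controls is the order of the parameters on the cycle, which can be shuffled or optimized. This suggests a question: **for how many directions can an ordering secure the factor $\beta$, what is the best factor beyond that point, and when can $\beta$ be beaten?**

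We give matching upper and lower bounds in three settings. In the first two, the obstruction is a group of $k$ important coordinates that sit close together on the cycle. Since $k$ is an integer, the answer is a staircase.

### 1.1 Our contribution

The smoothing parameter is fixed throughout, and the ordering does not change during the run. The results cover LS and its higher-order versions.

- **Shuffled coordinates (Theorem 1).** Let $0\preceq H\preceq I$, $\operatorname{tr}H\le r$ and $H\mathbf 1=0$. For $\lambda_{k-1}<t<\lambda_k$, a random ordering leaves curvature above $t$ with probability $O(r^k/m^{k-1})$. For every distribution of orderings, some such $H$ makes this probability at least a constant times $\min\{1,r^k/m^{k-1}\}$. In particular, $\beta$ can be guaranteed with high probability exactly when $r=o(\sqrt m)$.
- **Finite data sets (Theorem 2).** For any $N=o(m^k)$ mean-zero vectors of norm at most one, shuffling achieves $\lambda_k+o(1)$ on all of them with high probability. On an explicit set of at most $m^{k-1}$ such vectors, no ordering does asymptotically better.
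- **Random subspaces (Theorem 3).** For a uniformly random subspace of dimension $r=o(m)$ with $m^{-2/r}\to q$, the best ordering achieves an explicit constant $\Psi(q)$. For ordinary LS, it increases from $\beta^2$ when $r\ll\log m$ to $\beta$ when $r\gg\log m$.

### 1.2 Related work

LS has been applied to private optimization [2], sampling [3] and saddle-point avoidance [4]. A related method smooths updates across network layers [5]. To our knowledge, the estimate in [1] is the closest earlier result on the step size, and sharp bounds on the effect of the ordering have not been published.

The nearest analogue of Theorem 1 comes from sparse subspace embeddings. Hashing coordinates into $m$ buckets preserves an $r$-dimensional subspace when $r^2\ll m$, and random coordinate subspaces show that this condition is needed [6, 7]. Our first jump is the same birthday threshold. We borrow the split into heavy and light coordinates from Clarkson and Woodruff [6], and the type of hard instance from Nelson and Nguyen [7]. Here we identify every later jump, with its height and its probability up to a constant factor.

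Au et al. [8] describe the bulk spectra of randomly permuted matrices. Those limits do not detect the extreme eigenvalues of rank-$o(m)$ matrices. Marcus, Spielman and Srivastava [9] prove the existence of permutations with good spectral bounds, without estimating their probability.

Theorem 3 is related to Barvinok's observation [10] that a permutation can imitate a rotation on a single Gaussian vector. A balance between mutual information and $\log m$ also governs Gaussian database alignment [11]. Our proof amplifies a weak existence bound by concentration, an idea due to Frieze [12]. It does so through Marton's transportation argument [13] and Talagrand's inequality [14].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $Q=I-\mathbf 1\mathbf 1^\top/m$. For a $2\pi$-periodic function, $\int f$ is its mean over a period. We write $x\ll y$ for $x/y\to0$. "With high probability" means with probability tending to one as $m\to\infty$.

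### 1.4 Organization

Section 2 defines the quantity that controls the step size. Section 3 treats worst-case Hessians and data sets, and Section 4 treats random subspaces. Section 5 discusses the scope of the results. The longer proofs are in Section 6.

## 2 Laplacian Smoothing with Ordered Coordinates

Fix $\sigma>0$ and a smoothing order $n\ge1$. Let $M=(I+(-1)^n\sigma\mathbf L^n)^{-1}$, so that $n=1$ is ordinary LS. The eigenvalues of $M$ are $\varphi(2\pi j/m)$, where

$$
\varphi(\omega)=\frac1{1+\sigma(2-2\cos\omega)^n}=\sum_{j\in\mathbb Z}c_je^{ij\omega}.
$$

Equivalently, $M=\sum_jc_jB^j$, where $B$ is the cyclic shift. Put $\beta=c_0$ and $b=\sum_j|c_j|\in[1,\infty)$.

An *ordering* is a bijection $\tau$ from the positions $\mathbb Z_m$ to the coordinates $\{1,\dots,m\}$. For a matrix $K$ indexed by positions, define $(K_\tau)_{\tau(a),\tau(a')}=K_{aa'}$. Smoothed gradient descent with ordering $\tau$ is

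$$
w^{s+1}=w^s-\eta M_\tau\nabla F(w^s). \tag{1}
$$

As in [1], this is GD on $G(v)=F(M_\tau^{1/2}v)$.

**Definition 1.** The *smoothed curvature* of $H\succeq0$ is

$$
\Lambda(H,\tau)=\lambda_{\max}(H^{1/2}M_\tau H^{1/2}).
$$

**Proposition 1.** *Let $H\ne0$ and $\Lambda=\Lambda(H,\tau)$.*

1. *If $0\preceq\nabla^2F\preceq LH$, then $G$ is $L\Lambda$-smooth. For $F(w)=\frac L2\langle w,Hw\rangle$ and $\eta>0$, the values $F(w^s)$ tend to zero from every starting point if and only if $\eta<2/(L\Lambda)$.*
2. *If $H$ is an orthogonal projection and $F(w)=F(Hw)$ is $L$-Lipschitz, then $G$ is $L\sqrt\Lambda$-Lipschitz. This is attained by $F(w)=L\|Hw\|$.*

*Proof.* The matrix $M_\tau^{1/2}HM_\tau^{1/2}$ has largest eigenvalue $\Lambda$. Multiplied by $L$, it bounds $\nabla^2G$, with equality in the quadratic case. If $H$ is a projection, then $\|HM_\tau^{1/2}\|^2=\Lambda$. ∎

So $\Lambda$ takes the place of $\beta$ in the step-size argument of [1].

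## 3 The Step Size under a Shuffled Ordering

For an integer $1\le r\le m$, let

$$
\mathcal H_r=\{H:\ 0\preceq H\preceq I,\ \operatorname{tr}H\le r,\ H\mathbf 1=0\}.
$$

This class contains the projection onto every $r$-dimensional subspace of mean-zero vectors.

**Remark 1.** LS leaves constant vectors unchanged, so some condition on $H\mathbf 1$ is necessary. For general $H\succeq0$, the identity $M_\tau=QM_\tau Q+\mathbf 1\mathbf 1^\top/m$ gives

$$
\langle\mathbf 1,H\mathbf 1\rangle/m\le\Lambda(H,\tau)\le\Lambda(QHQ,\tau)+\langle\mathbf 1,H\mathbf 1\rangle/m .
$$

The condition $H\mathbf 1=0$ holds, for example, for the Hessian of unregularized multi-class logistic regression.

### 3.1 The staircase

For a finite set $S\subset\mathbb Z$, let $T_S=(c_{a-a'})_{a,a'\in S}$. Define

$$
\lambda_k=\sup_{|S|=k}\lambda_{\max}(T_S).
$$

Then $\beta=\lambda_1<\lambda_2\le\lambda_3\le\dots\le1$. Testing with constant vectors on long intervals shows that $\lambda_k\to\varphi(0)=1$.

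**Theorem 1 (sharp tail estimate).** *Fix $k\ge2$ and put $p=r^k/m^{k-1}$.*

*(a) Let $t>\lambda_{k-1}$. There is $C=C(\sigma,n,k,t)$ such that, for a uniformly random ordering and every $H\in\mathcal H_r$,*

$$
\mathbb P\big(\Lambda(H,\tau)>t\big)\le Cp .
$$

*(b) Let $t<\lambda_k$ and $m\ge m_0(\sigma,n,k,t)$. For every probability distribution on orderings, there is $H\in\mathcal H_r$ with*

$$
\mathbb P\big(\Lambda(H,\tau)>t\big)\ge\frac{p}{p+k^{k+2}} .
$$

The proof is in Section 6.1. Even for $r=1$, the worst-case tail is polynomial in $m$. It is exponential for the random vector of [1].

**Corollary 1.** *Let $k\ge1$, $\varepsilon>0$ and $m^{1-1/k}\ll r\ll m^{1-1/(k+1)}$. For each $H\in\mathcal H_r$, a uniform ordering gives $\Lambda\le\lambda_k+\varepsilon$ with high probability. For each distribution on orderings, some $H\in\mathcal H_r$ has $\Lambda>\lambda_k-\varepsilon$ with high probability. If instead $r=m^{1-o(1)}$, the last statement holds with $1$ in place of $\lambda_k$.*

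*Proof.* Apply (a) with $k+1$ and (b) with $k$. For the lower bound at $k=1$, take $H=Qe_1e_1^\top Q$, which has $\Lambda=M_{11}-1/m\to\beta$ for every ordering. If $r=m^{1-o(1)}$, apply (b) with a large fixed $k$. ∎

For $n=1$, it is shown in [1] that

$$
c_j=\beta\alpha^{|j|},\qquad \beta=\frac1{\sqrt{1+4\sigma}},\qquad \alpha=\frac{1+2\sigma-\sqrt{1+4\sigma}}{2\sigma}.
$$

These coefficients are positive and decrease with $|j|$. By Perron–Frobenius monotonicity, $\lambda_k$ is attained on an interval and is strictly increasing in $k$. For instance, $\lambda_2=\beta(1+\alpha)$.

**Table 1.** The best guarantee on $\Lambda$ over $\mathcal H_r$ for orderings independent of $H$, with $n=1$.

| Range of $r$ | Level | $\sigma=1$ | $\sigma=2$ | $\sigma=3$ |
|---|---|---|---|---|
| $r\ll m^{1/2}$ | $\lambda_1=\beta$ | 0.447 | 0.333 | 0.277 |
| $m^{1/2}\ll r\ll m^{2/3}$ | $\lambda_2$ | 0.618 | 0.500 | 0.434 |
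| $m^{2/3}\ll r\ll m^{3/4}$ | $\lambda_3$ | 0.724 | 0.614 | 0.548 |
| $m^{3/4}\ll r\ll m^{4/5}$ | $\lambda_4$ | 0.792 | 0.695 | 0.632 |
| $r=m^{1-o(1)}$ | $1$ | 1 | 1 | 1 |

### 3.2 Finite data sets

Given vectors $x_1,\dots,x_N$, let $\Gamma(\tau)=\max_i\langle x_i,M_\tau x_i\rangle$. For $F(w)=\max_i|\langle x_i,w\rangle|$, the Lipschitz constant of $G$ is $\sqrt{\Gamma(\tau)}$. In stochastic least squares, $\Gamma(\tau)$ is the largest per-sample smoothness constant after the same change of variables. In this setting the lower bound holds even if the ordering is chosen after seeing the data.

**Theorem 2.** *Fix $k\ge2$, and consider mean-zero vectors of norm at most one.*

*(a) If $t>\lambda_{k-1}$, then for any $N$ such vectors a uniform ordering satisfies $\mathbb P(\Gamma(\tau)>t)\le CN/m^{k-1}$, with $C$ as in Theorem 1.*

*(b) If $t<\lambda_k$ and $m$ is large, there are $N\le m^{k-1}$ such vectors for which $\Gamma(\tau)>t$ for every ordering.*

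*Proof.* Part (a) follows from Theorem 1(a) with $H=x_ix_i^\top$ and a union bound.

For (b), choose $S=\{a_1,\dots,a_k\}$ with $a_1=0$, and a unit vector $y\in\mathbb R^k$ with $\langle y,T_Sy\rangle>t$. For distinct coordinates $i_1,\dots,i_k$, put $v=\sum_jy_je_{i_j}$. For large $m$,

$$
\tau(a+a_j)=i_j\ \text{ for some $a$ and all $j$}\quad\Longrightarrow\quad\langle Qv,M_\tau Qv\rangle>t. \tag{2}
$$

Indeed, $\langle Qv,M_\tau Qv\rangle\ge\langle v,M_\tau v\rangle-k/m$, and the principal submatrix of $M$ on $S$ tends to $T_S$.

Take as data all the vectors $Qv$ with $i_1=1$. There are at most $m^{k-1}$ of them. For any $\tau$, one of them satisfies the premise of (2) with $a=\tau^{-1}(1)$. ∎

Thus shuffling secures the factor $\beta$ for every set of $o(m)$ such vectors, whereas $m-1$ vectors suffice to defeat every ordering.

## 4 The Step Size on a Random Subspace

We now keep the assumption of [1] that the steep directions are random, and optimize the ordering. Let $\varphi_{\min}=(1+4^n\sigma)^{-1}$. For $z<\varphi_{\min}$ and $q\in[0,1]$, define

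$$
g(z)=\exp\int\log(\varphi-z),\qquad \Psi(q)=\sup_{z<\varphi_{\min}}\{z+q\,g(z)\}.
$$

**Theorem 3.** *Let $\Pi$ be the projection onto a uniformly random $r$-dimensional subspace of $\mathbb R^m$, where $1\le r=o(m)$ and $m^{-2/r}\to q$. Then*

$$
\min_\tau\Lambda(\Pi,\tau)\longrightarrow\Psi(q)\quad\text{in probability}.
$$

**Lemma 1.** *The function $\Psi$ is continuous, convex and nondecreasing on $[0,1]$. It satisfies $\Psi(0)=\varphi_{\min}$, $\Psi(1)=\beta$, and $\Psi(q)<\beta$ for $q<1$. For $n=1$,*

$$
\Psi(q)=\frac{1+2\sigma-2\sigma\Big(\alpha q+\sqrt{(1-q)(1-\alpha^2q)}\Big)}{1+4\sigma}. \tag{3}
$$

The proofs are in Sections 6.2 and 6.3.

When $\log m\ll r\ll m$, none of the $m!$ orderings asymptotically improves on the constant of [1]. When $r\sim c\log m$, the best constant is $\Psi(e^{-2/c})$. For $n=\sigma=1$ and $c=1,4,16$, it equals $0.211$, $0.268$ and $0.337$, compared with $\beta=0.447$.

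## 5 Discussion and Conclusion

### 5.1 Scope of the bounds

The higher steps in Theorem 1 require curvature that is concentrated on individual coordinates. Suppose $H\in\mathcal H_r$ and $\max_iH_{ii}=o(\log^{-2}m)$. Then Lemma 3 and inequality (4) below show that shuffling gives $\Lambda\le\beta+o(1)$ with high probability.

All our bounds concern the admissible step size. They do not by themselves determine an iteration count, since smoothing also shortens the step in flat directions.

### 5.2 Conclusion

For Hessians in $\mathcal H_r$ with $r=o(\sqrt m)$, shuffling the parameters replaces the random-vector assumption of [1]. Beyond that range, the guarantee for orderings independent of the Hessian deteriorates through the levels $\lambda_2,\lambda_3,\dots$. No gain can be guaranteed once $r=m^{1-o(1)}$. On random subspaces of dimension $o(m)$, optimizing the ordering beats $\beta$ only in dimension $O(\log m)$.

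We have not determined the leading constant in Theorem 1, nor treated orderings that change between iterations.

## 6 Appendix

### 6.1 Proof of Theorem 1

We use the rectangular matrix Freedman inequality.

**Lemma 2 (Tropp [15]).** *Let $D_1,D_2,\dots$ be a finite sequence of $d_1\times d_2$ martingale differences with $\|D_a\|\le R$. Suppose that $\sum_a\mathbb E_{a-1}D_aD_a^\top$ and $\sum_a\mathbb E_{a-1}D_a^\top D_a$ almost surely have norm at most $V$. Then for $x>0$,*

$$
\mathbb P\Big(\max_s\Big\|\sum_{a\le s}D_a\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).
$$

The next lemma shows that coordinates of small weight barely interact with their neighbors.

**Lemma 3.** *Let $0<\theta\le\varepsilon^2\le1$, $j\ne0$ and $m\ge12|j|$. Let $v_i,w_i\in\mathbb R^m$, $1\le i\le m$, satisfy*

$$
\sum_iv_iv_i^\top\preceq I,\qquad \sum_iw_iw_i^\top\preceq I,
$$

$$
\max_i\|v_i\|^2\le\theta,\qquad\Big\|\sum_iv_i\Big\|^2\le\theta m,\qquad\sum_i\|w_i\|^2\le\theta m.
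$$

*For a uniform ordering,*

$$
\mathbb P\Big(\Big\|\sum_{a\in\mathbb Z_m}v_{\tau(a)}w_{\tau(a-j)}^\top\Big\|>9\varepsilon\Big)\le12m\exp\Big(-\frac{\varepsilon}{20\sqrt\theta}\Big).
$$

*Proof.* By reflection we may assume $j>0$. Split the cycle into three arcs of length at most $\lceil m/3\rceil$. By rotation invariance, it suffices to bound the sum over $j<a\le s$ by $3\varepsilon$, where $s\le m/2$.

Reveal $\tau(1),\dots,\tau(s)$ in turn. Let $\mu_a=\mathbb E_{a-1}v_{\tau(a)}$, the average of the vectors not yet revealed. Then $\|\mu_1\|\le\sqrt{\theta/m}$, and

$$
\mu_{a+1}-\mu_a=\frac{\mu_a-v_{\tau(a)}}{m-a}
$$

is a martingale difference of norm at most $4\sqrt\theta/m$. Apply Lemma 2 to $\sqrt m\,\mu_a$ with $R=4\sqrt\theta$, $V=8\theta$ and $x=\varepsilon$. Outside an event of probability $2m\exp(-\varepsilon/(20\sqrt\theta))$, we get $\sqrt m\max_{a\le s}\|\mu_a\|\le2\varepsilon$. Since $\sum_iw_iw_i^\top\preceq I$, this implies

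$$
\Big\|\sum_{j<a\le s}\mu_aw_{\tau(a-j)}^\top\Big\|\le\Big(\sum_{a\le s}\|\mu_a\|^2\Big)^{1/2}\le2\varepsilon .
$$

The remaining terms $D_a=(v_{\tau(a)}-\mu_a)w_{\tau(a-j)}^\top$ are martingale differences of norm at most $2\sqrt\theta$. At least $m/2$ vectors remain at each step, so

$$
\mathbb E_{a-1}D_aD_a^\top\preceq\frac2m\|w_{\tau(a-j)}\|^2I,\qquad
\mathbb E_{a-1}D_a^\top D_a\preceq\theta\,w_{\tau(a-j)}w_{\tau(a-j)}^\top .
$$

Both sums have norm at most $2\theta$. Lemma 2 gives $\|\sum_aD_a\|\le\varepsilon$, with the same bound on the failure probability. A union bound over the two events and three arcs finishes the proof. ∎

*Proof of Theorem 1(a).* We may assume $p\le1$. Since $p\ge m^{1-k}$, we may also assume that $m$ is large, by increasing $C$. Choose $\varepsilon\in(0,1)$ with $\lambda_{k-1}+23b\varepsilon<t$. Choose $J\ge1$ with $\sum_{|j|>J}|c_j|\le\varepsilon$.

Put $K=\sum_{0<|j|\le J}c_jB^j$ and $U=H^{1/2}$, and let $u_i$ be the columns of $U$. Then $\|K\|\le b$ and

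$$
UM_\tau U^\top\preceq(\beta+\varepsilon)I+UK_\tau U^\top . \tag{4}
$$

*Step 1: light coordinates.* Set $\theta=(r/m)^{1/(k+1)}$. The assumption $p\le1$ gives $\theta\le m^{-1/(k(k+1))}$. Call a coordinate $i$ *heavy* if $H_{ii}=\|u_i\|^2>\theta$, and *light* otherwise. The number $h$ of heavy coordinates satisfies

$$
h/m\le r/(m\theta)=\theta^k .
$$

Write $U=U_0+U_1$, where $U_0$ keeps the light columns and $U_1$ keeps the heavy ones. Since $U\mathbf 1=0$, we have $\|U_0\mathbf 1\|^2=\|U_1\mathbf 1\|^2\le h\le\theta m$. Also $\|U\|_F^2\le r\le\theta m$.

Lemma 3 therefore applies with the columns of $U_0$ as the $v_i$, and the columns of either $U$ or $U_1$ as the $w_i$. Use it for every $0<|j|\le J$. With probability at least $1-m^{1-k}\ge1-p$,

$$
\|UK_\tau U^\top-U_1K_\tau U_1^\top\|\le\|U_0K_\tau U^\top\|+\|U_0K_\tau U_1^\top\|\le18b\varepsilon. \tag{5}
$$

*Step 2: clusters of heavy coordinates.* Join two heavy coordinates if their positions are at cyclic distance at most $J$. Call the connected components *clusters*. A *chain* is a sequence of positions with successive increments in $\{1,\dots,J\}$. There are at most $mJ^{s-1}$ chains of $s$ positions, and every cluster of size at least $s$ occupies one. We exclude three events.

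The first is that some cluster has more than $k$ elements. Its probability is at most

$$
mJ^k(h/m)^{k+1}\le J^km\,\theta^{k(k+1)}=J^kp .
$$

The second is that some cluster of size $k$ consists entirely of coordinates with $H_{ii}>\varepsilon^2$. There are at most $r/\varepsilon^2$ such coordinates, so its probability is at most $J^{k-1}\varepsilon^{-2k}p$.

The third is that $Y>\varepsilon^4$, where $Y$ is the sum of $H_{ii'}^2$ over ordered pairs $i,i'$ lying in two different clusters of size $k$. To bound its probability, fix heavy coordinates $i\ne i'$ and condition on their positions. There are at most $(kJ^{k-1})^2$ pairs of disjoint $k$-chains through these two positions. The other $2k-2$ positions of such a pair are all heavy with probability at most $(h/m)^{2k-2}$. As $\|H\|_F^2\le r$,

$$
\mathbb EY\le(kJ^{k-1})^2\,r\,\theta^{2k(k-1)}\le(kJ^{k-1})^2\,r\,\theta^{(k+1)(k-1)}=(kJ^{k-1})^2p .
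$$

By Markov's inequality, the third event also has probability $O(p)$.

*Step 3: reducing the clusters to size $k-1$.* Suppose that (5) holds and none of the three events occurs. From each cluster of size $k$, select one coordinate with $H_{ii}\le\varepsilon^2$. Write $U_1=U_2+U_3$, where $U_3$ keeps the selected columns.

The matrix $U_3^\top U_3$ has diagonal entries at most $\varepsilon^2$. Its off-diagonal part has Frobenius norm at most $\sqrt Y\le\varepsilon^2$. Hence $\|U_3\|\le\sqrt2\,\varepsilon$, and

$$
\|U_1K_\tau U_1^\top-U_2K_\tau U_2^\top\|\le2b\|U_3\|\le3b\varepsilon . \tag{6}
$$

On the heavy coordinates that remain, $K_\tau$ is block diagonal with blocks of size at most $k-1$. Each block lies in an arc of length at most $kJ$. It therefore differs from some $T_S-\beta I$, with $|S|\le k-1$, by at most $\varepsilon$ in norm. Since $\|U_2\|\le1$ and $\lambda_{k-1}\ge\beta$,

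$$
U_2K_\tau U_2^\top\preceq(\lambda_{k-1}-\beta+\varepsilon)I . \tag{7}
$$

Combining (4)–(7) gives $\Lambda(H,\tau)\le\lambda_{k-1}+23b\varepsilon<t$. ∎

*Proof of Theorem 1(b).* We draw $H$ at random and prove the bound for each fixed $\tau$. Averaging over $\tau$ then yields a deterministic $H$. Take $S$ and $y$ as in (2).

Suppose first that $r<k$. Choose distinct $i_1,\dots,i_k$ uniformly, put $v=\sum_jy_je_{i_j}$, and let $H=Qvv^\top Q\in\mathcal H_1$. The premise of (2) holds with probability at least $m^{1-k}\ge p/k^k$, which suffices.

Now suppose $r\ge k$. Let $R$ be a uniform set of $r$ coordinates, let $P_R$ be the projection onto them, and let $H=QP_RQ\in\mathcal H_r$. Then

$$
\Lambda(H,\tau)=\lambda_{\max}(P_RQM_\tau QP_R).
$$

Let $Z$ count the positions $a$ with $\tau(a+S)\subset R$. By (2), $Z>0$ implies $\Lambda>t$. We have

$$
\mathbb EZ=m\prod_{i=0}^{k-1}\frac{r-i}{m-i}\ge\frac p{k^k}.
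$$

Each translate of $S$ meets at most $k^2$ translates. For disjoint translates, the two inclusion events are negatively correlated, because $(r-i)/(m-i)$ is nonincreasing in $i$. Thus $\mathbb EZ^2\le k^2\mathbb EZ+(\mathbb EZ)^2$, and

$$
\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{p}{p+k^{k+2}} .\qquad∎
$$

### 6.2 Proof of Lemma 1

By the arithmetic–geometric mean (AM–GM) inequality, $z+g(z)\le\beta$. Expanding the logarithm shows that $z+g(z)\to\beta$ as $z\to-\infty$. So $\Psi(1)=\beta$, and clearly $\Psi(0)=\varphi_{\min}<\beta$.

The function $\Psi$ is a finite supremum of increasing affine functions. It is therefore nondecreasing, convex and lower semicontinuous, and hence continuous on $[0,1]$. Convexity gives $\Psi(q)<\beta$ for $q<1$.

Let $n=1$ and $\kappa=1+4\sigma$. For $x>|y|$ we have the classical identity

$$
\exp\int\log(x+y\cos\omega)=\tfrac14\big(\sqrt{x+y}+\sqrt{x-y}\big)^2 .
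$$

Applying it to the numerator and denominator of $\varphi-z$ gives

$$
g(z)=\frac{(\sqrt{1-z}+\sqrt{1-\kappa z})^2}{(1+\sqrt\kappa)^2}.
$$

Put $z_0=(1+2\sigma)/\kappa$, $d=2\sigma/\kappa$ and $u=z_0-z>d$. Then

$$
z+qg(z)=z_0-d\alpha q-A_1u+A_2\sqrt{u^2-d^2},
$$

where $A_1=1-q(1+\alpha^2)/2$ and $A_2=q(1-\alpha^2)/2$. The supremum of the last two terms over $u>d$ is

$$
-d\sqrt{A_1^2-A_2^2}=-d\sqrt{(1-q)(1-\alpha^2q)} .
$$

This proves (3). ∎

### 6.3 Proof of Theorem 3

We first identify a spectral density that attains $\Psi$. A good ordering will imitate the stationary Gaussian process with this density.

**Lemma 4.** *For each $q'\in(0,1)$, there is a positive, continuous, even function $s$ with*

$$
\int s=1,\qquad\exp\int\log s=q',\qquad\int\varphi s=\Psi(q').
$$

*For every nonempty finite $S\subset\mathbb Z$, the matrix $\Sigma_S=\big(\int e^{i(a-a')\omega}s\big)_{a,a'\in S}$ satisfies $\det\Sigma_S\ge(q')^{|S|-1}$.*

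*Proof.* For $z<\varphi_{\min}$, let $h(z)=\big(\int(\varphi-z)^{-1}\big)^{-1}$ and $s=h(z)/(\varphi-z)$. This function has mean $1$ and geometric mean $h(z)/g(z)$.

The ratio $h/g$ tends to $1$ as $z\to-\infty$. It tends to $0$ as $z\uparrow\varphi_{\min}$, because $\varphi-\varphi_{\min}$ has a double zero at $\pi$ and no other zero. Choose $z$ with $h(z)/g(z)=q'$. Then $\int\varphi s=z+q'g(z)\le\Psi(q')$. For any $z'<\varphi_{\min}$, AM–GM gives $\int(\varphi-z')s\ge q'g(z')$, which is the reverse inequality.

The determinant of $\Sigma_S$ is a product of successive conditional variances, the first of which is $1$. Each later one has the form $\int|P(e^{i\omega})|^2s$ for a monic polynomial $P$. Jensen's formula gives $\int\log|P|\ge0$, so by AM–GM this variance is at least $q'$. This is Szegő's classical bound. ∎

The next lemma shows that a Gaussian sample contains a tuple with the desired correlations, with a very small failure probability. An ordered $\ell$-tuple of vectors in $\mathbb R^r$ is viewed as an $\ell\times r$ matrix $Y$.

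**Lemma 5.** *Fix $\ell\ge1$, $\varepsilon>0$, $q'\in(0,1)$, and $\ell\times\ell$ matrices $D\succeq0$, $D\neq0$, and $\Sigma\succ0$. Assume that $\Sigma$ has unit diagonal and that its nonempty principal submatrices satisfy $\det\Sigma_S\ge(q')^{|S|-1}$. Fix $v>\operatorname{tr}(D\Sigma)/\ell$, and define*

$$
\operatorname{cost}(Y)=\frac{\operatorname{tr}(Y^\top DY)}{\ell r}.
$$

*There is $c>0$ such that the following holds for all large $r$ and all multiples $N$ of $\ell$ with $N\ge(q')^{-r/2}$. With probability at least $1-e^{-cNr}$, a sample of $N$ independent standard Gaussian vectors in $\mathbb R^r$ contains an $\ell$-tuple of distinct members with cost at most $v+\varepsilon$.*

*Proof.* Write $\gamma$ for standard Gaussian measure in any dimension. Let $\nu$ be the law of an $\ell\times r$ matrix with independent $\mathcal N(0,\Sigma)$ columns, conditioned on all entries of $YY^\top-r\Sigma$ being at most $r^{2/3}$ in absolute value. For large $r$, the conditioning event has probability at least $1/2$, and it implies $\operatorname{cost}(Y)\le v$.

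Consider the marginal of $\nu$ on a nonempty set $S$ of rows. On its support, its density with respect to $\gamma$ is at most

$$
2(\det\Sigma_S)^{-r/2}\exp\Big(\tfrac12\operatorname{tr}\big((I-\Sigma_S^{-1})Y_SY_S^\top\big)\Big)\le RN^{|S|-1}, \tag{8}
$$

where $1\le R=e^{O(r^{2/3})}$. Here we used $\operatorname{tr}((I-\Sigma_S^{-1})\Sigma_S)=0$.

Let $\rho$ be the law obtained by stacking $N/\ell$ independent blocks with law $\nu$ and shuffling the $N$ rows uniformly. Put $f=d\nu/d\gamma$ and

$$
W(x)=N^{-\ell}\sum_{\mathbf i}f(x_{\mathbf i}),
$$

where $\mathbf i$ ranges over ordered $\ell$-tuples of distinct indices. The density of $\rho$ is an average of $N!$ products, each of which occurs in the expansion of $(N^\ell W)^{N/\ell}$. Therefore

$$
\frac{d\rho}{d\gamma}\le\frac{N^N}{N!}W^{N/\ell}\le e^NW^{N/\ell}.
$$

Since $W$ is symmetric in the rows, we may compute $\mathbb E_\rho W$ before the shuffle. If $\mathbf i$ meets exactly $j$ blocks, then by (8) the law of $x_{\mathbf i}$ has density at most $R^\ell N^{\ell-j}$. As $f$ has $\gamma$-integral one, $\mathbb Ef(x_{\mathbf i})\le R^\ell N^{\ell-j}$. There are at most $N^j\ell^{2\ell}$ such tuples. Thus $\mathbb E_\rho W\le\ell^{2\ell+1}R^\ell$, and Jensen's inequality gives

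$$
\mathrm{KL}(\rho\,\|\,\gamma)\le N+\frac N\ell\log\mathbb E_\rho W=O(Nr^{2/3}). \tag{9}
$$

Let $\mathcal A$ be the set of samples in which every tuple costs more than $v+\varepsilon$. We may assume $\gamma(\mathcal A)>0$. A sample from $\rho$ splits into $N/\ell$ disjoint tuples of cost at most $v$. The function $\sqrt{\operatorname{cost}}$ is $\sqrt{\|D\|/(\ell r)}$-Lipschitz in the Frobenius norm. Summing over these tuples shows that the squared distance from the sample to $\mathcal A$ is at least $c'Nr$, where

$$
c'=(\sqrt{v+\varepsilon}-\sqrt v)^2/\|D\| .
$$

Talagrand's inequality [14] states that the quadratic Wasserstein distance satisfies $\mathcal W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\,\|\,\gamma)$ for every probability measure $\mu$. Apply it to $\rho$ and to $\gamma(\cdot\mid\mathcal A)$. The triangle inequality gives

$$
\sqrt{c'Nr}\le\sqrt{2\,\mathrm{KL}(\rho\,\|\,\gamma)}+\sqrt{2\log(1/\gamma(\mathcal A))}.
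$$

By (9), $\gamma(\mathcal A)\le e^{-c'Nr/8}$ for large $r$. ∎

*Proof of Theorem 3.* Realize the subspace as the range of an $m\times r$ standard Gaussian matrix $X$. Then $\Lambda(\Pi,\tau)$ is the least $t$ with $X^\top M_\tau X\preceq tX^\top X$. Since $r=o(m)$,

$$
\|X^\top X/m-I\|\to0,\qquad\|X^\top MX/m-\beta I\|\to0 \tag{10}
$$

in probability. Indeed, on a fixed unit vector each quadratic form is a weighted mean of $m$ independent $\chi_1^2$ variables with bounded weights. Bernstein's inequality and a $1/4$-net of size $9^r$ give (10).

*Lower bound.* For $q=0$, use $M\succeq\varphi_{\min}I$. Suppose $q>0$, so that $a:=r/2\to\infty$.

For each $\tau$, fix a real orthonormal eigenbasis $f_1,\dots,f_m$ of $M_\tau$, with eigenvalues $\varphi_j=\varphi(2\pi j/m)$. Put

$$
s_j=m\|X^\top f_j\|^2/\|X\|_F^2 .
$$

The vector $(s_j/m)$ has the Dirichlet distribution with all parameters equal to $a$. We bound its density and use that the simplex has volume $1/\Gamma(m)$, where $\Gamma$ now denotes the gamma function. This gives

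$$
\mathbb P\Big(\prod_js_j\le y^m\Big)\le\frac{\Gamma(ma)}{\Gamma(m)\Gamma(a)^m}\Big(\frac ym\Big)^{m(a-1)}\le\big(e\sqrt a\,y^{a-1}\big)^m .
$$

The last step uses $\sqrt{2\pi}\le\Gamma(x)x^{1/2-x}e^x\le e$ for $x\ge1$.

Take $y=(3m\sqrt a)^{-1/(a-1)}$, which tends to $q$. By a union bound, with probability at least $1-(e/3)^m$ we have $\prod_js_j>y^m$ for all $m!$ orderings. On this event, for every $\tau$ and every fixed $z<\varphi_{\min}$, AM–GM gives

$$
\Lambda(\Pi,\tau)\ge\frac{\operatorname{tr}(X^\top M_\tau X)}{\operatorname{tr}(X^\top X)}=z+\frac1m\sum_j(\varphi_j-z)s_j\ge z+y\prod_j(\varphi_j-z)^{1/m}.
$$

The right side tends to $z+qg(z)$. Taking the supremum over $z$ proves the lower bound.

*Upper bound for $0<q<1$.* Here $r\sim2\log m/\log(1/q)$. Fix $q'\in(q,1)$ and $\varepsilon\in(0,1)$. Take $s$ from Lemma 4, and choose $J$ with $\sum_{|j|>J}|c_j|\le\varepsilon$.

For $\ell>2J$, let $T$ be the $\ell\times\ell$ Toeplitz matrix with coefficients $c_j$ for $|j|\le J$ and zero otherwise. Let $E$ be the projection onto the first and last $J$ indices, and put

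$$
D=T+\varepsilon I+2bE .
$$

Cut the cycle into consecutive blocks of length $\ell$ and one remaining arc. The difference between $\sum_{|j|\le J}c_jB^j$ and $T\oplus\dots\oplus T\oplus0$ has norm at most $2b$. It is supported on the rows and columns at the ends of the blocks and in the remaining arc. Hence

$$
M\preceq D\oplus\dots\oplus D\oplus3bI . \tag{11}
$$

In particular $D\succ0$. Also $\|D\|\le4b$.

Let $\Sigma=\Sigma_{\{1,\dots,\ell\}}$ as in Lemma 4. As $\ell\to\infty$, the quantity $\operatorname{tr}(D\Sigma)/\ell$ tends to a limit that is at most $\int\varphi s+2\varepsilon$. Fix $\ell$ so that

$$
\operatorname{tr}(D\Sigma)/\ell<v:=\Psi(q')+3\varepsilon .
$$

Divide the rows of $X$ into $r^2$ groups of size $m'=\ell\lfloor m/(\ell r^2)\rfloor$, leaving fewer than $\ell r^2$ rows aside. Within each group, repeatedly remove the cheapest ordered $\ell$-tuple, breaking ties by index. Define $\tau$ by listing all these tuples consecutively, followed by the rows left aside.

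Let $N=\ell\lceil\varepsilon m'/\ell\rceil$. Since $N=m^{1-o(1)}$ and $q'>q$, we have $N\ge(q')^{-r/2}$ for large $m$. By Lemma 5, with probability at least $1-2^{m'}e^{-cNr}=1-o(1)$, every set of $N$ rows in a given group contains a tuple of cost at most $v+\varepsilon$. Call a row *bad* if the greedy rule puts it in a tuple of larger cost. The expected fraction of bad rows in a group is then at most $\varepsilon+o(1)$.

For one group, put $Z=\frac1{m'}\sum_YY^\top DY$, where the sum runs over its tuples. The greedy rule depends only on inner products between rows. So the law of $Z$ is invariant under orthogonal conjugation, and $\mathbb EZ=\zeta I$ for a scalar $\zeta$. Each row $x_i$ satisfies $\mathbb E\|x_i\|^4\le3r^2$. By Cauchy–Schwarz, for large $m$,

$$
\zeta=\frac{\mathbb E\operatorname{tr}Z}{r}\le v+\varepsilon+\frac{4b}{m'r}\,\mathbb E\sum_{i\text{ bad}}\|x_i\|^2\le v+\varepsilon+8b\sqrt\varepsilon .
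$$

Moreover $0\preceq Z\preceq\frac{4b}{m'}\sum_ix_ix_i^\top$, which gives

$$
\mathbb E\|Z\|_F^2\le16b^2\big(r+r(r+1)/m'\big)=O(r).
$$

The $r^2$ groups are independent. Their average $\bar Z$ therefore satisfies $\mathbb E\|\bar Z-\zeta I\|_F^2=O(1/r)$. The rows left aside have expected total squared norm at most $\ell r^3=o(m)$. By (10) and (11), with high probability,

$$
\Lambda(\Pi,\tau)\le\Psi(q')+4\varepsilon+8b\sqrt\varepsilon+o(1).
$$

Now let $\varepsilon\downarrow0$ and $q'\downarrow q$, using the continuity of $\Psi$.

*Upper bound at the endpoints.* For $q=1$, any fixed ordering achieves $\beta=\Psi(1)$ by (10).

For $q=0$ we have $r=o(\log m)$. For any fixed $c>0$, enlarge the subspace to a uniformly random one of dimension $\lceil c\log m\rceil$. This cannot decrease $\Lambda$, so $\min_\tau\Lambda(\Pi,\tau)\le\Psi(e^{-2/c})+o(1)$ with high probability. Letting $c\downarrow0$ completes the proof. ∎
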